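# Hard to Pave: Tight Worst-Case Inapproximability of Fused Gromov-Wasserstein Paths and Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation on graphs replaces one large shift by a path of small ones. Zeng et al. (2026) bound the target error through the path energy, the sum of the $q$-th powers of the Fused Gromov-Wasserstein (FGW) step lengths. They show that a $T$-step geodesic divides this energy by $T^{q-1}$, and they approximate the geodesic with a fast solver. We determine how much of this gain a polynomial-time method can guarantee, for any positive weight on graph structure and assuming $\mathrm P\ne\mathrm{NP}$.

First (*lower bound*), for every fixed $T$, $q\ge1$ and $\epsilon>0$, no such method can always output a $T$-step path whose steps are all at most $1-\epsilon$ times the source-target distance. This holds for simple featureless inputs, even if the intermediate graphs are arbitrary weighted graphs and no alignment has to be reported.

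Second (*optimal path*), a single jump from source to target therefore has the best worst-case guarantee. The approximation threshold is exactly $T^{q-1}$ for the energy and exactly $2$ for the quadratic barycenter of two graphs. For $q>1$, the recent polynomial-factor hardness of the nearest codeword problem extends the energy lower bound to $N^\eta$ steps on $N$-node graphs, for some $\eta>0$.

## 1 Introduction

A graph neural network trained on one graph can fail on another. Gradual domain adaptation (GDA) responds by adapting the model along intermediate graphs $H_0=G_0,H_1,\dots,H_T=G_1$. Such graphs are rarely given, so they must be computed from the source $G_0$ and the target $G_1$.

Zeng et al. (2026) give a criterion for choosing them. The shift term of their error bound is proportional to $\sum_t d(H_{t-1},H_t)^q$, where $d$ is an FGW distance and $q>1$. Direct adaptation pays $d(G_0,G_1)^q$, and a geodesic pays $T^{q-1}$ times less. Their algorithm GADGET approximates the geodesic, and their practical bound charges for its error $\delta_{\rm approx}$. How small this error can be made in polynomial time is left open.

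The NP-hardness of the distance does not settle the matter. A path is only a list of graphs. It comes with no alignment, and its step lengths are themselves hard to evaluate. Indeed, repeating the source and then jumping to the target approximates the optimal energy within the constant $T^{q-1}$, although graph matching has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ (Arvind et al., 2012). This leads us to ask:

*Can an efficient algorithm always split a graph shift into smaller shifts?*

**Contributions.** The answer is no, for any fixed number of steps and any fixed relative improvement, unless $\mathrm P=\mathrm{NP}$.

- (*Lower bound*) On some inputs, every polynomial-time generator leaves one step almost as long as the whole shift (Theorem 1). For the energy, a recent hardness result for codes extends this to a small polynomial number of steps (Theorem 2).
- (*Optimal path*) For fixed $T$, we obtain the exact polynomial-time thresholds for the energy, for $\delta_{\rm approx}$, and for quadratic barycenters (Corollaries 1 and 2).
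- (*Methodology*) We decode every weighted graph near a parity graph into a word with erasures. We then build a code that is easy to decode just below a threshold radius, even with these erasures, and hard to decode approximately just above it. Splitting the shift would cross this threshold.

Take $q=2$ and $T=3$, the values used by Zeng et al. The geodesic has energy $d(G_0,G_1)^2/3$, but no polynomial-time generator can guarantee even $0.99\,d(G_0,G_1)^2$.

## 2 Related Works

**Gradual Domain Adaptation.** Kumar et al. (2020) and Wang et al. (2022) analyze self-training along a given path, and He et al. (2024) generate the path by optimal transport. Zeng et al. (2026) bring this approach to graphs, using the geodesics of Sturm (2012) and Vayer et al. (2020) and the solver of Zeng et al. (2024). We study the computational cost of the path.

**Hardness of Graph Distances and Barycenters.** Computing Gromov-Wasserstein distances is NP-hard for metric spaces (Breitung, Gervens and Pörzgen, 2026; Soh, 2026) and for adjacency matrices (Breitung, Gervens and Grohe, 2026). Arvind et al. (2012) rule out constant-factor approximation of the number of mismatches under a bijection, and O'Donnell et al. (2014) give conditional hardness of robust isomorphism. These results concern the value of the distance or the alignment.

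Wasserstein barycenters are NP-hard when the dimension and the number of measures grow (Altschuler and Boix-Adserà, 2022), but for two measures they reduce to a linear program. We know of no earlier tight approximation threshold for Gromov-Wasserstein paths or for the barycenters of Peyré et al. (2016).

**Codes and Parity Gadgets.** Our parity gadget is that of Cai, Fürer and Immerman (1992), wired into a circuit as in Torán (2004). Its use for approximate matching follows Arvind et al. and O'Donnell et al. Padding a decoding instance so that hardness begins just beyond a decoding radius is an idea of Dumer, Micciancio and Sudan (2003). Our padding must also be efficiently decodable under many erasures.

## 3 Preliminaries

We fix notation in Section 3.1, recall the FGW space in Section 3.2, and state the coding results we need in Section 3.3.

### 3.1 Notations

A *graph* $G=(V,A,X,\mu)$ has a finite node set, a symmetric real matrix $A$, Euclidean node features $X$, and a positive probability vector $\mu$. It is *simple* if $A$ is a 0/1 matrix with zero diagonal and $\mu$ is uniform. It is *featureless* if $X=0$. We write $\bar q=\lceil q\rceil$.

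A *code* is a linear subspace $C\subseteq\mathbb F_2^m$, given by a generator matrix. We write $|b|$ for Hamming weight and $\operatorname{dist}(b,C)=\min_{c\in C}|b+c|$. The variant $\operatorname{dist}_F$ counts only coordinates outside the set $F$. Finally, $\chi(b)=((-1)^{b_i})_{i\le m}$.

### 3.2 Fused Gromov-Wasserstein (FGW) Space

**Definition 1 (FGW distance).** Fix $q\ge1$ and $\alpha\in(0,1]$. For a coupling $\pi$ of the node measures of $G$ and $G'$, let

$$\operatorname{cost}(\pi)=(1-\alpha)\,\mathbb E\|X(z)-X'(z')\|^q+\alpha\,\mathbb E|A(z,y)-A'(z',y')|^q,$$

where $(z,z')$ and $(y,y')$ are independent samples from $\pi$. Then $d(G,G')=\min_\pi\operatorname{cost}(\pi)^{1/q}$. We write $d_{\rm GW}$ when $\alpha=1$.

Gluing couplings and applying Minkowski's inequality gives the triangle inequality. Linear interpolation of $A$ and $X$ on the support of an optimal coupling, with that coupling as node measure, gives a geodesic (Sturm, 2012; Vayer et al., 2020).

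### 3.3 Decoding Linear Codes

**Fact 1** (Arora et al., 1997). For every constant $\Gamma\ge1$, given $C$, $b$ and an integer $1\le s\le m$, it is NP-hard to distinguish $\operatorname{dist}(b,C)\le s$ from $\operatorname{dist}(b,C)>\Gamma s$.

**Fact 2** (OpenAI, 2026, as reported by Gao, 2026). For some $\eta_0>0$, approximating $\operatorname{dist}(b,C)$ within a factor $m^{\eta_0}$ is NP-hard under deterministic reductions.

**Fact 3** (Sudan, 1997; Guruswami and Sudan, 1999). Take $P$ distinct points of $\mathbb F_Q^2$, whose first coordinates may repeat, and positive integers $k$ and $a\ge2\sqrt{kP}$. All polynomials of degree less than $k$ through at least $a$ of the points can be listed deterministically in time $\operatorname{poly}(P,k,Q)$.

Only Theorem 2 uses Fact 2.

## 4 Theoretical Foundation

Sections 4.1 and 4.2 define the task and the model. Section 4.3 states the lower bounds, and Section 4.4 matches them.

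### 4.1 Problem Setup

**Definition 2 (Step and energy).** For a path $\mathcal H=(H_0,\dots,H_T)$ with $H_0=G_0$ and $H_T=G_1$, set

$$\operatorname{Step}(\mathcal H)=\max_t d(H_{t-1},H_t),\qquad \operatorname{En}(\mathcal H)=\sum_{t=1}^T d(H_{t-1},H_t)^q.$$

By the triangle inequality and convexity, the minimum step is $d(G_0,G_1)/T$ and the minimum energy is $d(G_0,G_1)^q/T^{q-1}$. Both are attained on a geodesic.

**Definition 3 (Jump path).** The jump path has $H_t=G_0$ for $t\le T/2$ and $H_t=G_1$ otherwise.

The jump path is direct adaptation. Its step is $d(G_0,G_1)$ and its energy is $d(G_0,G_1)^q$.

### 4.2 Assumptions

A *generator* is a polynomial-time algorithm that reads $G_0,G_1$ and writes out a path with rational entries. It is deterministic unless stated otherwise. It may choose the sizes, weights, features and node measures of the intermediate graphs freely. GADGET is a generator at every rank up to full rank, when run with polynomially many iterations and bits of precision.

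A *plain pair* consists of two non-isomorphic featureless simple graphs with the same number $N$ of nodes. A generator *guarantees* a property if the property holds on every plain pair with $N$ sufficiently large. Throughout, $q\ge1$ and $\alpha\in(0,1]$ are fixed.

### 4.3 Lower Bound

**Theorem 1 (No shorter steps).** *Fix $T\ge2$ and $\epsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no generator of $T$-step paths guarantees*

$$\operatorname{Step}(\mathcal H)\le(1-\epsilon)\,d(G_0,G_1).$$

*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized generator guarantees this with a fixed positive probability.*

Appendix A.4 gives the proof. For $T=2$, the theorem says that it is hard to find any graph that is 1% closer to both inputs than they are to each other. A graph 50% closer to both always exists.

One might try to recover the loss in energy by taking many more steps. The next result limits that option.

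**Theorem 2 (Long paths).** *Let $q>1$. There is $\eta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no generator guarantees a path with at most $N^\eta$ steps and*

$$\operatorname{En}(\mathcal H)\le(1-N^{-\eta})\,d(G_0,G_1)^q.$$

*Conversely, on any plain pair, linear interpolation along an arbitrary bijection has energy at most $\frac12d(G_0,G_1)^q$ once $T^{q-1}\ge3N^2$.*

Appendix A.5 gives the proof. On plain pairs, polynomially many steps are thus necessary and sufficient to halve the energy efficiently.

### 4.4 Optimal Path

The jump path matches Theorem 1. Following Zeng et al., let $\delta_{\rm approx}=\max_t d(H_t,\gamma(t/T))$, where we allow the most favorable geodesic $\gamma$ from $G_0$ to $G_1$.

**Corollary 1 (Exact thresholds).** *Fix $T\ge2$ and $q>1$. The jump path attains each bound in the last column below. Unless $\mathrm P=\mathrm{NP}$, no generator guarantees a smaller constant in any row.*

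| Quantity | Geodesic | Best polynomial-time guarantee |
|---|---|---|
| $\operatorname{Step}(\mathcal H)/d(G_0,G_1)$ | $1/T$ | $1$ |
| $\operatorname{En}(\mathcal H)/d(G_0,G_1)^q$ | $T^{1-q}$ | $1$ |
| $\delta_{\rm approx}/d(G_0,G_1)$ | $0$ | $\lfloor T/2\rfloor/T$ |

**Corollary 2 (Barycenters).** *Let $q=2$, and consider minimizing $\Psi(H)=\frac1k\sum_{i=1}^k d(G_i,H)^2$ over all graphs $H$. A uniformly random input graph is a $2$-approximation in expectation. Already for $k=2$, a polynomial-time $(2-\epsilon)$-approximation for a fixed $\epsilon>0$ implies $\mathrm P=\mathrm{NP}$. If the ratio holds only in expectation, it implies $\mathrm{NP}=\mathrm{RP}$.*

Appendix A.6 proves both corollaries.

## 5 Methodology

The reduction turns a code into graphs, turns a generated path into words with erasures, and then decodes these words.

**Codes as graphs.** Fix a code $C\subseteq\mathbb F_2^m$ and an integer $R>m$. Take a circuit with $O(m^2)$ wires whose output ranges over $C$ as its inputs vary. Each gate creates a new wire as the sum of two distinct earlier wires.

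We may assume there are at least two inputs. Then $(w+w')+w'$ copies a wire $w$, and a wire plus its copy is zero. So we can arrange that the output wires $o_1,\dots,o_m$ are distinct and that every wire belongs to some gate.

The vertices of the *type graph* $K$ are called types:

- Each wire $w$ has a *block* of two types, $(w,0)$ and $(w,1)$.
- Each gate $g$, computing $w=w'+w''$, has a block of four types $(g,a',a'')$ with $a',a''\in\mathbb F_2$. This type is adjacent to $(w',a')$, $(w'',a'')$ and $(w,a'+a'')$.
- For $i\le m$ and $a\in\mathbb F_2$, a *probe* $p_{i,a}$ is adjacent only to $(o_i,a)$.
- There is one isolated *root* $r$.

Types in blocks are *heavy*. Let $n$ be the number of types and put

$$L=64\,\bar q\,mR^2(104n^2)^{\bar q}.$$

Number the blocks $1,2,\dots$. A type in block $j$ has *size* $jL$, while the probes and the root have size $1$. Let $N$ be the total size, so that $R\le L\le N\le n^2L$. Give $K$ the node measure $\nu(u)=\operatorname{size}(u)/N$.

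For $b\in\mathbb F_2^m$, replace each type by as many non-adjacent twins as its size, and add the $m$ edges $r\,p_{i,b_i}$. This gives a featureless simple graph $K_b$ on $N=\operatorname{poly}(R)$ nodes. Define

$$D(H,H')=\frac{N^2}{4}\,d_{\rm GW}(H,H')^q,\qquad \Delta(h,h')=\min_{c\in C}\sum_{i=1}^m\left|\frac{h(i)-(-1)^{c_i}h'(i)}2\right|^q,$$

where $h,h'\in\mathbb R^m$. Multiplying either argument of $\Delta$ entrywise by $\chi(c)$, for $c\in C$, leaves it unchanged. Also $\Delta(\chi(0),\chi(b))=\operatorname{dist}(b,C)$.

**Lemma 1 (Graph decoding).** *There is a polynomial-time map $\Phi$ from graphs to $[-1,1]^m$ such that:*

*(a) $D(K_0,K_b)\le\operatorname{dist}(b,C)$ for every $b$.*

*(b) For every $b$, $\Phi(K_b)=\chi(b+c)$ for some $c\in C$.*

*(c) If $D(K_0,H)\le R$ and $D(K_0,H')\le R$, then $\Delta(\Phi(H),\Phi(H'))\le D(H,H')+1/R$.*

Thus splitting nodes, changing their masses and using fractional weights give no real shortcut beyond those available to vectors. If $b\notin C$, the three parts give $D(K_0,K_b)\ge1-1/R>0$, so $(K_0,K_b)$ is a plain pair.

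**Paths as words with erasures.** A path can flip a coordinate cheaply by moving it slowly through zero. Doing so exposes the coordinate, because $|h(i)|$ does not depend on the alignment. We erase all exposed coordinates.

**Lemma 2 (Rounding).** *Let $h_0,\dots,h_T\in[-1,1]^m$ with $h_0=\chi(0)$ and $h_T=\chi(b)$. Put $\Delta_t=\Delta(h_{t-1},h_t)$ and let $\theta\in(0,1)$. For rational data, one can compute in polynomial time a set $F$ and words $y_1,\dots,y_T$ with $\sum_ty_t=b$ such that*

$$|F|\le\frac{T^{q-1}}{\theta^q}\sum_t\Delta_t,\qquad \operatorname{dist}_F(y_t,C)\le\frac{\Delta_t}{(1-\theta)^q}.$$

If the energy drops, deleting $F$ brings $b$ closer to the code. Iterating this observation proves Theorem 2.

**A code with a sharp threshold.** Theorem 1 needs more. A generator could expose nothing and simply write $b$ as a sum of words that are each slightly closer to the code. We therefore make "slightly closer" enough for efficient decoding.

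**Lemma 3 (Threshold code).** *Fix integers $J\ge3$ and $\ell\ge1$. From an instance $(C^\circ,b^\circ,s)$ of Fact 1, one can construct in polynomial time a code $C\subseteq\mathbb F_2^m$, a word $b$, and an integer $M$ with $J\le M\le m$, such that:*

*(a) If $\operatorname{dist}(b^\circ,C^\circ)\le s$, then $\operatorname{dist}(b,C)\le(1+1/J)M$.*

*(b) For any $\Gamma$, if $\operatorname{dist}(b^\circ,C^\circ)>\Gamma s$, then $\operatorname{dist}(b,C)>\Gamma M/J$.*

*(c) Given $y$ and $F$ with $|F|\le\ell M$ and $\operatorname{dist}_F(y,C)\le(1-2/J)M$, one can find in polynomial time $c\in C$ with $|y+c|\le(\ell+2)M$.*

**Remark.** Lemma 1(a) is witnessed by a bijection. Both lower bounds therefore remain true when $d(G_0,G_1)$ is replaced by its minimum over bijections. The hardness persists even against the best path of weighted $N$-node graphs, so it does not come from the size of the product space.

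## 6 Conclusions

Geodesics minimize the shift term in the graph GDA bound. For a fixed number of steps, however, no polynomial-time generator can guarantee any constant-factor reduction of that term unless $\mathrm P=\mathrm{NP}$. The same reduction gives the exact thresholds for geodesic approximation error and for quadratic barycenters. A better relative guarantee for GADGET, or for any replacement, must use additional assumptions on the input graphs.

## Appendix A: Proof

We have $d^q\ge\alpha\,d_{\rm GW}^q$, with equality for featureless graphs. A guarantee in Theorem 1 or 2 therefore implies the same guarantee for $d_{\rm GW}$. We take $\alpha=1$ in A.1–A.5.

### A.1 Proof for Graph Decoding (Lemma 1)

**Step 1: symmetries of $K$.** A size-preserving automorphism preserves each block, so it acts on wire types by $(w,a)\mapsto(w,a+x_w)$. The gate types force $x_w=x_{w'}+x_{w''}$ at every gate. Conversely, every evaluation $x$ of the circuit extends to such an automorphism. It fixes $r$ and sends $p_{i,a}$ to $p_{i,a+c_i}$, where $c\in C$ is the output of $x$.

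Hence $K_0\cong K_c$ for all $c\in C$. The matrices of $K_c$ and $K_b$ differ in $4|b+c|$ entries, which proves (a).

**Step 2: types are separated.** Distinct types have distinct sets of heavy neighbors:

- The root has none, the probes have one each and these are distinct, and heavy types have at least two.
- The heavy neighbors of wire types are gate types, and those of gate types are wire types.
- The neighbors of a gate type identify the gate, through their latest wire, and then identify $a'$ and $a''$.
- A wire type is identified by its neighbors in the block of a gate containing its wire. The six wire types of that gate give six different two-element subsets of the block, and other wire types have no neighbor there.

Heavy types have mass at least $n^{-2}$. Put $\tau=1/(13n^2)$, and write $K(u,v)$ for the adjacency matrix of $K$. Then

$$\sum_v\nu(v)\,|K(u,v)-K(u',v)|\ge13\tau\qquad(u\ne u').\tag{1}$$

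**Step 3: the decoder.** Given $H=(V,A,X,\mu)$, proceed as follows.

1. Clip the entries of $A$ to $[0,1]$, and compute the pseudometric $\rho(z,z')=\sum_y\mu(y)|A(z,y)-A(z',y)|$.
2. Call $z$ *dense* if $\mu\{z':\rho(z,z')\le2\tau\}\ge1/(2N)$. The *clusters* are the connected components of the relation $\rho\le6\tau$ on dense nodes.
3. Let $\bar A(U,U')$ be the $\mu\otimes\mu$-average of $A$ on $U\times U'$. Give a cluster $U$ the size $N\mu(U)$, rounded to the nearest integer. Join distinct clusters $U,U'$ if $\bar A(U,U')>1/2$ and their sizes are not both $1$.
4. Find a size-preserving isomorphism $u\mapsto U_u$ from $K$ to the cluster graph. Return
$$\Phi(H)(i)=\bar A(U_r,U_{p_{i,0}})-\bar A(U_r,U_{p_{i,1}}).\tag{2}$$
If there is no such isomorphism, return $0$.

The last stage takes polynomial time. Sizes identify the blocks. Match the two clusters of each input wire arbitrarily. By Step 1, if an isomorphism exists, then one extends this choice. The extension is forced gate by gate, and then on the probes and the root, and can be checked directly.

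Clipping two graphs does not increase their distance, and it leaves $K$ and every $K_b$ unchanged. We may therefore assume from now on that all weights lie in $[0,1]$.

**Step 4: an averaging inequality.** Let $\sigma$ couple two graphs $H,H'$. Suppose that nonempty node sets satisfy

$$\sigma(U_j\times U_j')\ge(1-\zeta)\max\{\mu(U_j),\mu'(U_j')\}\qquad(j=1,2),$$

with $0\le\zeta<1$. Draw $(z,z')$ and $(y,y')$ independently from $\sigma$. Let $\Omega$ be the event that they lie in $U_1\times U_1'$ and $U_2\times U_2'$ respectively. Let $e$ be the mean of $|A(z,y)-A'(z',y')|^q$ given $\Omega$. Then

$$|\bar A(U_1,U_2)-\bar A'(U_1',U_2')|^q\le e+4q\zeta.\tag{3}$$

To see this, note that $\Omega$ is contained in $\{z\in U_1,\ y\in U_2\}$ and has conditional probability at least $1-2\zeta$ there. So $\mathbb E[A(z,y)\mid\Omega]$ is within $2\zeta$ of $\bar A(U_1,U_2)$, and likewise for $A'$. Jensen's inequality and the $q$-Lipschitz property of $|x|^q$ on $[-1,1]$ now give (3).

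**Step 5: the clusters are the types.** Call a coupling $\pi$ of $H$ and $K$ *admissible* if its cost is at most $4^{q+1}R/N^2$. Set

$$\lambda=\frac{4^{q+1}R}{\tau^qN}\le\frac1{16\,q\,2^q\,mR},\tag{4}$$

where the inequality follows from $N\ge L$.

Fix an admissible $\pi$. Call a pair $(z,u)$ *good* if $\mathbb E_{(y,v)\sim\pi}|A(z,y)-K(u,v)|\le\tau$. By the inequalities of Jensen and Markov, the pairs that are not good have $\pi$-mass at most $\lambda/N$.

Let $Z_u=\{z:(z,u)\text{ is good}\}$. By (1) and the triangle inequality, each $Z_u$ has $\rho$-diameter at most $2\tau$, and different sets $Z_u$ are at least $11\tau$ apart. Also $\mu(Z_u)\ge\nu(u)-\lambda/N\ge1/(2N)$, while the nodes outside $\bigcup_uZ_u$ have total mass less than $1/(2N)$.

It follows that every node of $Z_u$ is dense, and that every dense node is within $2\tau$ of some $Z_u$. Two dense nodes near the same $Z_u$ are within $6\tau$ of each other. Two near different sets are at least $7\tau$ apart. Thus there are exactly $n$ clusters, one cluster $V_u\supseteq Z_u$ for each type, and

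$$\Pr_{(z,u)\sim\pi}[z\notin V_u]\le\frac\lambda N,\qquad |\mu(V_u)-\nu(u)|\le\frac\lambda N\le\lambda\,\nu(u).\tag{5}$$

In particular, the decoder assigns the correct size to each cluster.

Suppose $u$ or $v$ is heavy. Apply (3) to $H$ and $K$, with the sets $V_u,V_v$ and $\{u\},\{v\}$. By (5) we can take $\zeta=2\lambda$, and $\Omega$ has probability at least $1/(4Nn^2)$. The cost of $\pi$ is at most $\lambda\tau^q/N\le\lambda/(13Nn^2)$, so $e\le\lambda$. Therefore

$$|\bar A(V_u,V_v)-K(u,v)|^q\le9q\lambda<2^{-q}.$$

Every edge of $K$ has a heavy endpoint, so $u\mapsto V_u$ is a size-preserving isomorphism onto the cluster graph.

Let $h_\pi$ be the vector (2) computed with the sets $V_u$. The isomorphism found by the decoder differs from $u\mapsto V_u$ by a size-preserving automorphism of $K$. By Step 1,

$$\Phi(H)=\chi(c)\odot h_\pi\quad\text{for some }c\in C,\tag{6}$$

where $\odot$ is the entrywise product.

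For $H=K_b$, couple each node with its type. This costs $2m/N^2$, so it is admissible. Each node has mass $1/N>\lambda/N$, so (5) puts every node in the cluster of its own type. Hence $h_\pi=\chi(b)$, proving (b).

**Step 6: comparing two graphs.** Let $H,H'$ be as in (c), and put $\varrho=(4R/N^2)^{1/q}$. Each of $H$, $H'$ and $K$ is within distance $\varrho$ of $K_0$. Take optimal couplings $\pi$ of $H,K$ and $\sigma$ of $H,H'$. Each costs at most $(2\varrho)^q$.

Glue them along $H$. The induced coupling $\pi'$ of $H',K$ costs at most $(4\varrho)^q$ by Minkowski's inequality. Both $\pi$ and $\pi'$ are therefore admissible. Let $V_u$ and $V_u'$ be their labeled clusters. Applying (5) twice in the glued distribution gives

$$\sigma(V_u\times V_u')\ge(1-2\lambda)\nu(u)\ge(1-3\lambda)\max\{\mu(V_u),\mu'(V_u')\}.$$

For a probe $p$, let $\delta_p=\bar A(V_r,V_p)-\bar A'(V_r',V_p')$, and let $e_p\le1$ be the corresponding conditional mean from Step 4. Then $|\delta_p|^q\le e_p+12q\lambda$ by (3).

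The $4m$ events $\Omega$ for the ordered pairs $(r,p)$ and $(p,r)$ are disjoint, and each has probability at least $(1-4\lambda)/N^2$. By symmetry, both orders have conditional mean $e_p$. Hence

$$D(H,H')\ge\frac{1-4\lambda}2\sum_pe_p\ge\frac12\sum_pe_p-4\lambda m.$$

Finally, (6), convexity and (4) give

$$\Delta(\Phi(H),\Phi(H'))\le\sum_i\left|\frac{\delta_{p_{i,0}}-\delta_{p_{i,1}}}2\right|^q\le\frac12\sum_p|\delta_p|^q\le D(H,H')+16qm\lambda\le D(H,H')+\frac1R.\qquad\blacksquare$$

### A.2 Proof for Rounding (Lemma 2)

Let $F=\{i:|h_t(i)|<1-\theta\text{ for some }t\}$. Let $b_t\in\mathbb F_2^m$ indicate the negative coordinates of $h_t$, and set $y_t=b_{t-1}+b_t$. The sum of the $y_t$ telescopes to $b$.

For $i\in F$, the sequence $|h_t(i)|$ starts at $1$, drops below $1-\theta$, and returns to $1$. Its total variation is at least $2\theta$, so convexity gives

$$\sum_t\left|\frac{|h_t(i)|-|h_{t-1}(i)|}2\right|^q\ge\frac{\theta^q}{T^{q-1}}.$$

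Whichever codeword attains $\Delta_t$, the $t$-th summand is at most the contribution of coordinate $i$ to $\Delta_t$. Summing over $i\in F$ proves the first bound.

Now let $c$ attain $\Delta_t$. If $i\notin F$ and $y_t(i)\ne c_i$, then $h_{t-1}(i)$ and $(-1)^{c_i}h_t(i)$ have opposite signs and absolute values at least $1-\theta$. Each such coordinate contributes at least $(1-\theta)^q$ to $\Delta_t$. This proves the second bound. $\blacksquare$

### A.3 Proof for the Threshold Code (Lemma 3)

Write $C^\circ=\{Bx:x\in\mathbb F_2^k\}$ with $k\ge1$. Set

$$\omega=4Jk\,2^{J\ell},\qquad M=Js\omega.$$

Let $Q$ be the least power of two with $Q\ge M$, and choose distinct $a_1,\dots,a_M\in\mathbb F_Q$. For $x\in\mathbb F_2^k$, let $P_x(Y)=\sum_{i=1}^kx_iY^{i-1}$.

For a binary word $z$ indexed by $\mathbb F_Q$, define $\operatorname{syn}(z)=\sum_{a\in\mathbb F_Q}z(a)\,a$. Flipping coordinate $a$ adds $a$ to $\operatorname{syn}(z)$, so *one flip gives $\operatorname{syn}(z)$ any prescribed value*. Define

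$$C=\left\{\big((Bx)^{\times\omega},z_1,\dots,z_M\big):x\in\mathbb F_2^k,\ \operatorname{syn}(z_j)=P_x(a_j)\text{ for all }j\right\},$$

$$b=\big((b^\circ)^{\times\omega},0,\dots,0\big),$$

where $\times\omega$ denotes $\omega$-fold repetition. We call the first part the *prefix* and the other $M$ parts *segments*. All constraints are $\mathbb F_2$-linear, and the length is polynomial for fixed $J$ and $\ell$. Gaussian elimination gives a generator matrix.

(a) Choose $x$ with $|Bx+b^\circ|\le s$, and make one flip in each segment. The resulting distance is at most $\omega s+M=(1+1/J)M$.

(b) The prefix alone contributes more than $\omega\Gamma s=\Gamma M/J$.

(c) Let $c^*$, with message $x^*$, attain $\operatorname{dist}_F(y,C)$. At least $2M/J$ segments contain no disagreement between $y$ and $c^*$ outside $F$. At most $M/J$ segments contain more than $J\ell$ coordinates of $F$. So at least $M/J$ segments have no such disagreement and at most $J\ell$ erasures. Call these segments *clean*.

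Let $y^{(j)}$ be the $j$-th segment of $y$, and let $F_j\subseteq\mathbb F_Q$ be its erased coordinates. For each $j$ with $|F_j|\le J\ell$, form the points

$$(a_j,v),\qquad v\in\operatorname{syn}(y^{(j)})+\operatorname{span}_{\mathbb F_2}(F_j).$$

There are at most $2^{J\ell}M$ points in total. The polynomial $P_{x^*}$ passes through one of them for every clean segment. Since $M\ge4J^2k\,2^{J\ell}$, we have $M/J\ge2\sqrt{k\,2^{J\ell}M}$. Fact 3 therefore produces a list containing $P_{x^*}$.

For each listed polynomial of the form $P_x$, build a codeword by taking the prefix $(Bx)^{\times\omega}$ and making one flip in each $y^{(j)}$. Return the candidate closest to $y$.

The candidate for $x^*$ has the same prefix as $c^*$. It thus differs from $y$ in at most $M+|F|$ prefix coordinates and in $M$ segment coordinates. The total is at most $(\ell+2)M$. $\blacksquare$

### A.4 Proof for No Shorter Steps (Theorem 1)

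Suppose the generator exists. Fix the constants

$$J=\lceil5/\epsilon\rceil,\qquad\theta=\frac1{\bar qJ},\qquad\ell=(\bar qJT)^{\bar q},\qquad\Gamma=JT(\ell+2).$$

We decide the gap problem of Fact 1 for this $\Gamma$. Instances of bounded size are solved by brute force.

1. Build $(C,b,M)$ by Lemma 3. Accept if $b\in C$.
2. Build the plain pair $(K_0,K_b)$ with $R=T^{\bar q}m$, and run the generator to obtain $\mathcal H$.
3. Set $h_0=\chi(0)$, $h_T=\chi(b)$, and $h_t=\Phi(H_t)$ for $0<t<T$. Compute $F,y_1,\dots,y_T$ by Lemma 2.
4. Run the decoder of Lemma 3(c) on each $(y_t,F)$, within its polynomial time bound. Accept exactly when it returns codewords $c_t$ with $|b+\sum_tc_t|\le T(\ell+2)M$.

*Soundness.* If $\operatorname{dist}(b^\circ,C^\circ)>\Gamma s$, then Lemma 3(b) gives $\operatorname{dist}(b,C)>T(\ell+2)M$. The procedure rejects, whatever the generator returns.

*Completeness.* Suppose $\operatorname{dist}(b^\circ,C^\circ)\le s$ and $b\notin C$. Lemmas 1(a) and 3(a), together with the guarantee, give

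$$D(H_{t-1},H_t)\le(1-\epsilon)^q(1+1/J)M\le(1-4/J)M.$$

The triangle inequality gives $D(K_0,H_t)\le T^qM\le R$ for every $t$. Lemma 1(b,c) and $M\ge J$ then yield

$$\Delta_t\le(1-4/J)M+1\le(1-3/J)M.$$

By Bernoulli's inequality, $(1-\theta)^q\ge1-1/J$. Lemma 2 now gives

$$|F|\le(T/\theta)^qM\le\ell M,\qquad\operatorname{dist}_F(y_t,C)\le\frac{1-3/J}{1-1/J}\,M\le(1-2/J)M.$$

So Lemma 3(c) finds $c_t$ with $|y_t+c_t|\le(\ell+2)M$ for every $t$. Since $\sum_ty_t=b$, the procedure accepts.

Thus $\mathrm P=\mathrm{NP}$. With a randomized generator the procedure has one-sided error, and repetition gives $\mathrm{NP}=\mathrm{RP}$. $\blacksquare$

### A.5 Proof for Long Paths (Theorem 2)

Take an instance $(C,b)$ of sufficiently large length $m$, and put

$$S=\lfloor m^{\eta_0/(3q)}\rfloor,\qquad R=4S^{\bar q+1}m,\qquad\theta=\frac1{4\bar qS}.$$

For every code of length at most $m$, the construction of Section 5 with this $R$ has $m\le N\le m^\kappa$, where $\kappa$ depends only on $q$ and $\eta_0$. Set $\eta=\eta_0/(4q\kappa)$, so that $N^\eta\le S$ for large $m$. Suppose a generator has the stated guarantee for this $\eta$.

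*One round.* Let $s=\operatorname{dist}(b,C)\ge1$. The procedure does not need to know $s$. On $(K_0,K_b)$ the generator returns $T\le S$ steps with

$$\sum_tD(H_{t-1},H_t)\le(1-1/S)\,s.$$

The triangle inequality and convexity give $D(K_0,H_t)\le S^{q-1}m\le R$. Define $h_t$ as in A.4. By Lemma 1,

$$\sum_t\Delta_t\le\Big(1-\frac1S\Big)s+\frac SR\le\Big(1-\frac3{4S}\Big)s.$$

Since $(1-\theta)^q\ge1-1/(4S)$, Lemma 2 gives a set $F$ with

$$|F|\le(4\bar q)^qS^{2q-1}s,\qquad\operatorname{dist}_F(b,C)\le\sum_t\operatorname{dist}_F(y_t,C)\le\Big(1-\frac1{2S}\Big)s.$$

*Iteration.* Delete the coordinates in $F$ from the code and the word. Repeat, with the same $S$, $R$ and $\theta$, until the remaining word lies in the remaining code. The distance is an integer and decreases strictly, so there are at most $m$ rounds.

Let $s_0$ be the initial distance. Summing the geometric series shows that at most $2(4\bar q)^qS^{2q}s_0$ coordinates are deleted in total. Gaussian elimination finds a word of the original code that agrees with $b$ on all other coordinates. For large $m$ we have $2(4\bar q)^qS^{2q}<m^{\eta_0}$, so Fact 2 implies $\mathrm P=\mathrm{NP}$.

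*The converse.* For simple graphs, $d_{\rm GW}^q$ does not depend on $q$ and equals the fractional edit distance. For graphs of equal order, this is at least one third of the minimum cost over bijections (Pikhurko, 2010, Lemma 14). A plain pair therefore has $d_{\rm GW}^q\ge2/(3N^2)$. Interpolation along any bijection has energy at most $T^{1-q}\le1/(3N^2)$. All these graphs are featureless, so the comparison holds for every $\alpha\in(0,1]$. $\blacksquare$

### A.6 Proof for Optimal Path (Corollaries 1 and 2)

*Corollary 1.* Write $d_*=d(G_0,G_1)$. The bounds for the jump path follow from its definition and the geodesic property. The first lower bound is Theorem 1. The second follows from $\operatorname{Step}(\mathcal H)^q\le\operatorname{En}(\mathcal H)$.

For the third, let $j=\lfloor T/2\rfloor$ and suppose $\delta_{\rm approx}\le(j/T-\epsilon)d_*$. Consider the path $(G_0,H_j,H_{T-j},G_1)$. Its outer steps are at most $jd_*/T+\delta_{\rm approx}\le(1-\epsilon)d_*$. Its middle step is $0$ when $T$ is even, and at most $d_*/T+2\delta_{\rm approx}\le(1-2\epsilon)d_*$ when $T$ is odd. Theorem 1 with three steps applies. $\blacksquare$

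*Corollary 2.* The upper bound is the standard variance argument. For any $H$, glue optimal couplings of all the $G_i$ along $H$. Pull the weights and features back to the glued space, scaled by $\sqrt\alpha$ and $\sqrt{1-\alpha}$ respectively. This gives points $g_i,h$ of a Hilbert space with $\|g_i-h\|=d(G_i,H)$ and $\|g_i-g_j\|\ge d(G_i,G_j)$. Hence

$$\frac1k\sum_j\Psi(G_j)\le\frac1{k^2}\sum_{i,j}\|g_i-g_j\|^2\le\frac2k\sum_i\|g_i-h\|^2=2\Psi(H).$$

For two inputs at distance $d_*$, the optimum is $d_*^2/4$. Any $(2-\epsilon/2)$-approximation is therefore within $\sqrt{1-\epsilon/4}\;d_*$ of both inputs, and Theorem 1 with $T=2$ applies. If the expected ratio is at most $2-\epsilon$, Markov's inequality gives such an approximation with probability at least $\epsilon/4$. The randomized part of Theorem 1 then applies. $\blacksquare$

## Appendix B: Limitations and Future Directions

- **Worst-case inputs.** The results concern path quality and the shift term of an error bound. They do not bound classification accuracy, and they do not conflict with the empirical gains reported for GADGET.
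- **Relative error.** The hard pairs differ in a vanishing fraction of their node pairs. We do not rule out guarantees with a constant additive error.
- **Largest step on long paths.** Theorem 1 treats fixed $T$, and its code has length exponential in a power of $T$. We do not know whether it extends, as the energy bound does, to polynomially many steps.
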